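# When Do Gaussian Processes Help in Contextual Ranking and Selection? A Sharp Budget Threshold and the Price of Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) models are used in contextual ranking and selection so that observations in one context can inform the selection in another. We determine when this pays. We consider $M$ equally weighted contexts on a dyadic grid in $[0,1]^d$ and a fixed number of alternatives, whose reward functions are drawn independently from a Matérn GP of smoothness $\nu\ne1$. The noise is Gaussian with known variance $\sigma^2$, and the budget satisfies $M\ll B\ll M^2$. We compare the Bayes-optimal policy with the best *unpooled* policy, one that makes no use of the identity of an alternative across contexts.

There is a sharp threshold at $B=M^\gamma$, where $\gamma=1+\nu/(\nu+d-\min\{\nu,1\})$. Below it, pooling reduces the expected probability of false selection by an unbounded factor. Above it, pooling gains nothing to first order, and both optimal errors are asymptotic to $\kappa^2\sigma^2\,\mathbb E[L^2]\,M/B$. Here $\kappa$ is a universal constant and $L$ is the local time of ties for first place. An elimination policy that never uses the kernel comes within any prescribed factor greater than one of this value. As a consequence, above the threshold, correlated contexts are strictly harder than independent contexts with the same marginals.

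## 1 INTRODUCTION

Ranking and selection (R&S) is the problem of finding the best of finitely many alternatives from noisy evaluations. In contextual R&S the rewards also depend on a context, such as a patient profile or a market scenario, and a single budget must serve all contexts. A standard measure of quality is the probability of false selection (PFS), averaged over the contexts.

There are two main approaches. The first treats the contexts as unrelated and optimizes the division of the budget, as in the C-OCBA policy and its relatives [8, 10, 13]. The second pools observations across contexts through a linear model [23] or a GP [3, 7, 20].

Cakmak, Gao and Zhou [3] compare C-OCBA with its GP counterpart. For a fixed context set and fixed sampling fractions, they show that the GP leaves the large deviations rate unchanged, although it clearly helps in their experiments. They ask whether an advantage can be proved at finite budgets, and give an informal argument that it exists. Error exponents for a fixed context set cannot settle this. Nor do static exponents in general describe adaptive policies [6, 12, 14, 26].

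In this work, we let the number of contexts grow with the budget, and compare the *best* policy that pools with the *best* policy that does not. The rewards are drawn from the GP prior itself, with known hyper-parameters, so the GP model is exactly right.

Our work is closest to three lines of research.

The first concerns the expected number of errors in thresholding bandits with unrelated arms. Tao et al. [24] obtain optimality up to constant factors in the loss and the budget. Ouhamma et al. [18] come within a factor of four of the static oracle's exponent. These results give no exact leading constant and do not cover pooling.

The second concerns the sequential test for the sign of a Brownian drift, studied by Chernoff [5], Bather [2], and Ekström and Vaicenavicius [9]. We use Bather's 0–1 loss problem, pairwise elimination as in Paulson [19], and the familiar device of pricing observations so that the problem decouples [25, 27].

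The third is nonparametric active learning and level set estimation [4, 15, 17, 22]. Our policy below the threshold uses their multiscale refinement, and its exponent has the form found in [15, 17].

Under the Matérn grid model of Section 3, and for $M\ll B\ll M^2$, our contributions are as follows.

- We show that pooling gains an unbounded factor when $B\ll M^\gamma$ and a factor $1+o(1)$ when $B\gg M^\gamma$. There is no logarithmic gap between the two statements. The second range is nonempty when $d\ge2$ or $\nu<1$.
- Above the threshold we find the Bayes-optimal PFS with its exact constant. The lower bound covers every adaptive policy. To our knowledge, neither the threshold nor this constant was known.
- Above the threshold, correlation multiplies the optimal PFS by $\mathbb E[L^2]/(\mathbb EL)^2>1$, relative to independent contexts.
- We give a policy that approaches the optimal constant without using the kernel or the locations of the contexts. In contrast, if $d\ge2$ or $\nu<1$, the PFS of C-OCBA with a fixed initial sample size stays bounded away from zero for $B\le M^{2-\delta}$, for any $\delta>0$.

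## 2 PROBLEM FORMULATION

There are $K\ge2$ alternatives. The context set is $\mathcal C=\{0,1/m,\dots,(m-1)/m\}^d$, where $m$ is a power of two, and $M=m^d$. Evaluating $(k,c)$ returns the reward $F(k,c)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known.

A policy makes at most $B$ evaluations, adaptively and possibly at random. It then selects an alternative $\pi^B(c)$ for each context. With $\pi^*(c)=\arg\max_kF(k,c)$, its expected PFS is
$$PFS_E=\frac1M\sum_{c\in\mathcal C}PFS(c),\qquad PFS(c)=P(\pi^B(c)\ne\pi^*(c)).$$
The probability includes the draw of $F$ from the prior.

**Definition 2.1.** A policy is *unpooled* if the following holds for every reward array $F$. When the alternatives are relabeled by a separate permutation in each context, the distribution of the selections is relabeled in the same way.

An unpooled policy may move its budget freely between contexts. It cannot exploit the fact that alternative $k$ at $c$ is the same as alternative $k$ at $c'$. Equal allocation and C-OCBA are unpooled, given symmetric initialization and tie-breaking.

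We write $PFS^*$ for the infimum of $PFS_E$ over all policies, and $PFS^{\rm unp}$ for the infimum over unpooled policies.

Limits are taken as $M\to\infty$ with $B=B(M)$, while $K$, $d$, $\sigma$ and the kernel stay fixed. We write $a\ll b$ if $a/b\to0$, $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between positive constants. The letter $C$ denotes constants that do not depend on $M$ or $B$.

## 3 STATISTICAL MODEL

As in [3], each alternative has its own GP.

**Assumption 3.1.** The functions $F(k,\cdot)$ are independent centered GPs on $\mathbb R^d$ with covariance $\Sigma_0\rho(x-y)$. Here $\rho$ is a Matérn correlation function with smoothness $\nu\in(0,\infty)\setminus\{1\}$ and arbitrary fixed length-scales.

This assumption is in force unless we refer to the *independent prior*, under which all the $F(k,c)$ are independent $\mathcal N(0,\Sigma_0)$. Put
$$\beta=\min\{\nu,1\},\qquad \alpha=\frac{\nu}{2\nu+d-\beta},\qquad \gamma=\frac1{1-\alpha}=1+\frac{\nu}{\nu+d-\beta}.$$
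We have $\gamma<2$ exactly when $d>\beta$, that is, when $d\ge2$ or $\nu<1$.

We use two standard properties of the kernel [16]. Its spectral density satisfies $\hat\rho(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$, and on $[0,1]^d$,
$$v(x,y):=\sqrt{1-\rho(x-y)^2}\asymp|x-y|^\beta. \tag{1}$$
Given $F(\cdot,x)$, the difference of two rewards at $y$ has standard deviation $\sqrt{2\Sigma_0}\,v(x,y)$.

Let $\Delta_2(c)\le\Delta_3(c)$ be the gaps from the best reward at $c$ to the second and third best, with $\Delta_3=\infty$ if $K=2$. Then
$$P(\Delta_2(c)\le x)\le Cx,\qquad P(\Delta_3(c)\le x)\le Cx^2. \tag{2}$$
Also, $P(\Delta_2(c)\le x)/(2x)$ tends to a constant $\ell_0>0$ as $x\downarrow0$. Define the fraction of nearly tied contexts by
$$G(x)=\frac1M\,\#\{c\in\mathcal C:\Delta_2(c)\le x\}.$$

**Lemma 3.2.** *Let $d>\beta$. There is a square-integrable $L\ge0$, a function of $F$, with the following properties whenever $\varepsilon\to0$ and $M\varepsilon\to\infty$.*

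*(a) $G(\varepsilon)/(2\varepsilon)\to L$ in $L^2$. Moreover, $\mathbb EL=\ell_0$ and $\operatorname{Var}L>0$. For $K=2$,*
$$\ell_0^2=\frac1{4\pi\Sigma_0},\qquad \mathbb E[L^2]=\frac1{4\pi\Sigma_0}\iint_{[0,1]^{2d}}\frac{dx\,dy}{v(x,y)}.$$

*(b) The variable $H=\max\{1,\sup_{x\ge\varepsilon}G(x)/x\}$ satisfies*
$$\lim_{A\to\infty}\limsup_{M}\mathbb E[H^2;H>A]=0.$$

*Under the independent prior, the convergence in (a) and statement (b) hold with $L\equiv\ell_0$.*

We call $L$ the *tie density*. For $K=2$ it is the local time at zero [11] of $F(1,\cdot)-F(2,\cdot)$. Proofs that are omitted from the main text are in the appendix.

## 4 THE THRESHOLD AND THE OPTIMAL ERROR

Let $X_t=\theta t+W_t$, where $W$ is a standard Brownian motion. A *test* consists of a stopping time $\tau$ and a guess of the sign of $\theta$ made at time $\tau$. Independent randomization is allowed. Define
$$\kappa=\inf_{\rm tests}\int_{\mathbb R}\big[P_\theta(\text{error})+\mathbb E_\theta\tau\big]\,d\theta. \tag{3}$$
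This is the value of Bather's problem under a flat prior. Lemma 6.1 shows that $0<\kappa<\infty$.

**Theorem 4.1 (Threshold).** *Suppose that Assumption 3.1 holds and $M\ll B\ll M^2$. Then*
$$\frac{PFS^{\rm unp}}{PFS^*}\longrightarrow\begin{cases}\infty&\text{if }B\ll M^\gamma,\\ 1&\text{if }B\gg M^\gamma.\end{cases}$$
*If $d>\beta$, then throughout the range $M\ll B\ll M^2$,*
$$PFS^{\rm unp}\asymp M/B,\qquad PFS^*\asymp\min\{B^{-\alpha},M/B\}.$$

**Theorem 4.2 (Optimal error).** *Suppose that Assumption 3.1 holds, $d>\beta$, and $M^\gamma\ll B\ll M^2$. Then*
$$PFS^*\sim PFS^{\rm unp}\sim\kappa^2\sigma^2\,\mathbb E[L^2]\,\frac MB.$$
*Under the independent prior, the same holds for all $M\ll B\ll M^2$, with $\ell_0^2$ in place of $\mathbb E[L^2]$.*

Together with Lemma 3.2, this gives the following.

**Corollary 4.3 (Price of correlation).** *Let $d>\beta$ and $M^\gamma\ll B\ll M^2$. The ratio of $PFS^*$ under the GP prior to $PFS^*$ under the independent prior converges to $\mathbb E[L^2]/(\mathbb EL)^2>1$. For $K=2$ this limit is*
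$$\iint_{[0,1]^{2d}}\frac{dx\,dy}{\sqrt{1-\rho(x-y)^2}},$$
*which tends to infinity as the length-scales do.*

For example, the Matérn $5/2$ kernel with two-dimensional contexts has $\gamma=12/7$.

The derivation runs as follows. With $B/M$ observations per context, an efficient unpooled policy resolves gaps down to $\varepsilon=M/B$, and spends most of its budget on contexts with gaps of that order. The prior allows a gap to shift by $\varepsilon$ on a ball of radius $r=\varepsilon^{1/\nu}$ without any change outside the ball. Such a ball around one near-tie contains about $M\varepsilon r^{d-\beta}$ other near-ties. When $B\gg M^\gamma$ this number vanishes, so no observation can serve two difficult contexts. When $B\ll M^\gamma$ it diverges.

The prior can still be very informative above the threshold. For $\nu>1$ and $B$ just above $M^\gamma$, the rewards at neighboring contexts determine $F(k,c)$ to much better than $\varepsilon$. Learning them to that precision, however, costs at least as much as sampling $c$ itself.

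Corollary 4.3 compares two different reward distributions, each under its own optimal policy. The error is quadratic in $L$, because additional near-ties both add errors and dilute the budget. Correlation makes near-ties cluster, which makes $L$ random without changing its mean.

## 5 SAMPLING POLICY

### 5.1 Nested Elimination

Fix an integer $T\ge1$. For each integer $N\ge1$ we define a test for the sign of the drift of a random walk $X_t$ with $\mathcal N(\theta,1)$ increments. Let $g(t,x)=\Phi(-|x|/\sqrt t)$, where $\Phi$ is the standard normal distribution function. Set $V_N(TN,\cdot)=g(TN,\cdot)$, and for $1\le t<TN$ set
$$V_N(t,x)=\min\Big\{g(t,x),\ \frac1N+\mathbb E\,V_N(t+1,X')\Big\},\qquad X'\sim\mathcal N\big((1+\tfrac1t)x,\ 1+\tfrac1t\big).$$
The test stops at the first time $\tau_N\ge1$ at which $V_N(t,X_t)=g(t,X_t)$, and reports the sign of $X_t$. To compare two alternatives, we apply it to the difference of their cumulative sums, divided by $\sqrt2\sigma$.

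> **Algorithm 1: Nested elimination**, with parameters $T$ and $q>1$.
>
> 1. For level $i=0,1,2,\dots$, put $N_i=\lceil q^i\rceil$ and do the following in each context.
>    - Make all alternatives active.
>    - In round $t=1,2,\dots$, read the $t$-th observation of each active alternative. Draw it only if it is not already stored.
>    - For every active pair whose test $\tau_{N_i}$ stops in this round, remove the loser.
>    - When one alternative remains, record it as the level-$i$ winner.
> 2. Stop when the next round would exceed the budget.
> 3. **Return** the winners of the last level completed in all contexts, or random selections if there is no such level.

The active alternative with the largest sum is never removed, so a winner emerges within $TN_i$ rounds. The policy is unpooled. It needs $B$ only to know when to stop, and its stopping boundaries can be computed offline.

### 5.2 A Pooling Policy

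Below the threshold we use local interpolation. Let $Q\ge2$ be a power of two with $Q>\nu$. A level-$\ell$ *cell* is a half-open dyadic cube of side $r_\ell=2^{-\ell}$. It carries $Q^d$ equally spaced *nodes*, starting at its lower corner. These belong to $\mathcal C$ if $2^\ell Q\le m$.

*Probing* a cell means taking $\lceil r_\ell^{-2\ν}\rceil$ observations of each alternative at each node. Let $\hat F_\ell(k,\cdot)$ be the tensor-product Lagrange interpolant of the resulting means on the cell.

> **Algorithm 2: Multiscale pooling.** Let $J_0$ be the largest $J$ with $2^JQ\le m$ and $r_J^{-\nu/\alpha}\le B$.
>
> 1. For run $J=0,\dots,J_0$, open all contexts. Then, for $\ell=0,\dots,J$:
>    - Probe each level-$\ell$ cell that contains an open context, reusing any earlier probe of that cell.
>    - Close each open context where the leader under $\hat F_\ell$ is ahead by at least $(J-\ell)r_\ell^\nu$, and select that leader.
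> 2. **Return** the selections of the last run completed within the budget.

### 5.3 Comparison with C-OCBA

Consider C-OCBA with known variance, which is Algorithm 1 of [3] with an uninformative prior. It takes $n_0$ observations of each alternative-context pair. After that, it always samples in a context that minimizes
$$\zeta(c)=\min_{k\ne b}\frac{(\bar Y_b-\bar Y_k)^2}{\sigma^2/n_b+\sigma^2/n_k}.$$
Here $\bar Y_k$ and $n_k$ are the sample means and counts at $c$, and $b$ is the current leader. This rule cannot replace Algorithm 1.

**Proposition 5.1.** *Let $d>\beta$, and fix $n_0\ge1$ and $\delta>0$. If $Kn_0M\le B\le M^{2-\delta}$, then C-OCBA has $\liminf PFS_E>0$.*

## 6 CONVERGENCE ANALYSIS

From now on we rescale the rewards so that $\sigma^2=1/2$. This leaves $\sigma L$ unchanged, and gives the difference of two observations unit variance.

### 6.1 The Pairwise Tests

Let $\kappa_R^T$ be the infimum in (3) when the integral is restricted to $[-R,R]$ and the tests to $\tau\le T$. We omit an index that is infinite. Brownian scaling shows that, for every test and all $\lambda,\eta>0$,
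$$\int_{-\eta}^{\eta}\big[P_\theta(\text{error})+\lambda\mathbb E_\theta\tau\big]\,d\theta\ge\sqrt\lambda\,\kappa_{\eta/\sqrt\lambda}. \tag{4}$$

**Lemma 6.1.** *We have $0<\kappa_1\le\kappa\le\kappa^T\le(1+1/T)\kappa<\infty$. As $R\to\infty$, $\kappa_R\to\kappa$ and $\kappa_R^T\to\kappa^T$.*

Consider the test $\tau_N$ at drift $u/\sqrt N$, where $u\ge0$. Let $p_N(u)$ be its error probability, and let $t_N(u)=\mathbb E[\tau_N-1]/N$. Put
$$f_N=p_N+t_N,\qquad\bar\kappa=\kappa^T+\sqrt{(\kappa^T)^2-\kappa^2}.$$
By Lemma 6.1, $\bar\kappa\to\kappa$ as $T\to\infty$.

**Lemma 6.2.** *(a) The time $\tau_N$ is nondecreasing in $N$ and tends to infinity. The functions $p_N$ and $t_N$ are nonincreasing.*

*(b) We have $2\int_0^\infty f_N\le\kappa^T$ for all $N$, and $\lim_{R\to\infty}\limsup_N\int_R^\infty f_N=0$.*

*(c) Both $\limsup_N\int_0^\infty p_N$ and $\limsup_N\int_0^\infty t_N$ are at most $\bar\kappa/4$.*

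### 6.2 Upper Bounds

The last level reached by Algorithm 1 adapts to the unknown tie density. This is what produces the sharp constant.

**Proposition 6.3.** *Let $M\ll B\ll M^2$. If $d>\beta$, or under the independent prior, Algorithm 1 satisfies*
$$\limsup\frac BM\,PFS_E\le\frac{\sqrt q\,\bar\kappa^2}2\,\mathbb E[L^2].$$

**Proposition 6.4.** *For every $d\ge1$, if $B\to\infty$ and $B\le M^\gamma$, then Algorithm 2 satisfies $\max_cPFS(c)\le CB^{-\alpha}$.*

### 6.3 Lower Bounds

**Proposition 6.5.** *If $B\gg M$, then $PFS^{\rm unp}\ge M/(CB)$ for large $M$.*

*Proof.* Fix $F$ and $c$. Let $e_c$ be the error probability at $c$, and let $n_c$ be the expected number of observations there. Swap the two best rewards at $c$. Since the policy is unpooled, its probability of selecting the formerly best label falls from $1-e_c$ to at most $e_c$.

The Kullback–Leibler divergence between the two experiments is at most $n_c\Delta_2(c)^2$. By Pinsker's inequality, $e_c\ge1/4$ unless $n_c\ge1/(2\Delta_2(c)^2)$. At most $2Bx^2$ of the contexts with $\Delta_2(c)\le x$ can have so many observations. Hence
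$$4\,PFS_E\ge\mathbb EG(x)-2Bx^2/M.$$
Take $x=\ell_0M/(2B)$ and use $\mathbb EG(x)\sim2\ell_0x$. ∎

The next bound applies to every policy and is the central step. It charges the policy a price per observation that may depend on $F$. A *subgrid* is one of the translates of a coarser dyadic grid into which $\mathcal C$ is partitioned.

**Proposition 6.6.** *Let $d>\beta$, and fix $a\in(0,1)$ and $R>0$. Let $\mathcal C'$ be a subgrid with $M'$ points, and suppose that*
$$\varepsilon\to0,\qquad M'\varepsilon^{(\nu+d-\beta)/\nu}\to0. \tag{5}$$
*Let $\Lambda\in[a,1/a]$ be a function of the reward array that is Lipschitz in the maximum norm, uniformly in $M$. Then, uniformly over policies and over translates $\mathcal C'$,*
$$\sum_{c\in\mathcal C'}PFS(c)\ge\frac{\kappa_{aR}}{2R}\,\mathbb E\big[\Lambda\,\#\{c\in\mathcal C':\Delta_2(c)\le R\varepsilon\}\big]-\frac{B\varepsilon^2}2\,\mathbb E[\Lambda^2]-o(M'\varepsilon).$$
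*Under the independent prior, $\varepsilon\to0$ suffices.*

### 6.4 Proofs of the Theorems

*Proof of Theorem 4.2.* The upper bound on $PFS^{\rm unp}$ follows from Proposition 6.3 by letting $T\to\infty$ and $q\downarrow1$.

For the lower bound on $PFS^*$, take $\mathcal C'=\mathcal C$ and $\varepsilon=M/B$. The second condition in (5) is then equivalent to $B\gg M^\gamma$. For fixed $\eta>0$ put
$$L_\eta=\frac1{M\eta^2}\sum_c(\eta-\Delta_2(c))^+=\frac1{\eta^2}\int_0^\eta G(x)\,dx.$$
This is a $2\eta^{-2}$-Lipschitz function of the reward array. Lemma 3.2(a) and a diagonal argument show that $\limsup_M\|G(x)/(2x)-L\|_2\to0$ as $x\downarrow0$. Since $G\le1$, Minkowski's inequality and Fatou's lemma give $\limsup_M\|L_\eta-L\|_2\to0$ as $\eta\downarrow0$.

Let $\Lambda$ be $\kappa L_\eta$ clipped to $[a,1/a]$. Proposition 6.6 and Lemma 3.2(a) give
$$PFS^*/\varepsilon\ge\kappa_{aR}\,\mathbb E[\Lambda L]-\tfrac12\mathbb E[\Lambda^2]-o(1).$$
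Let $M\to\infty$, $\eta\to0$, $R\to\infty$ and $a\to0$, in this order. The right side tends to $\kappa^2\mathbb E[L^2]/2$. ∎

*Proof of Theorem 4.1.* If $B\ll M^\gamma$, Propositions 6.4 and 6.5 show that the ratio is at least $M/(CB^{1/\gamma})\to\infty$. If $M^\gamma\ll B\ll M^2$, then necessarily $d>\beta$, and Theorem 4.2 applies.

Now let $d>\beta$ and $b=\min\{B^{-\alpha},M/B\}$. Propositions 6.3–6.5 give all the order bounds except $PFS^*\ge b/C$.

Take any $\varepsilon\ll b$ with $B\varepsilon\to\infty$. Partition $\mathcal C$ into subgrids with $B\varepsilon\le M'<2^dB\varepsilon$. Condition (5) holds because $B\varepsilon^{1/\alpha}\to0$. Apply Proposition 6.6 to each subgrid, with $\Lambda\equiv a$ and $R=1/a$. This gives
$$PFS^*\ge\big(\kappa_1\ell_0a-a^2/2-o(1)\big)\varepsilon.$$
The constant is positive for small $a$, and it does not depend on the choice of $\varepsilon$. If $PFS^*\ll b$ along a subsequence, then, since $Bb\to\infty$, we could choose such an $\varepsilon$ with $PFS^*\ll\varepsilon$. This is a contradiction. ∎

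## 7 CONCLUSION

For Matérn rewards on a grid and budgets $M\ll B\ll M^2$, pooling across contexts is worth an unbounded factor below $M^\gamma$ and nothing, to first order, above it. Above the threshold, nested elimination approaches the Bayes-optimal error. The kernel then enters that error only through the second moment of the tie density, which correlation increases.

The results are asymptotic in $M$ and are averaged over the prior. We have not treated $\nu=1$, budgets of order $M^2$ or more, or the optimal worst-case PFS over contexts. The exact constant at and below the threshold also remains open.

## A PROOF OF LEMMA 3.2

**Part (a).** Conditioning on $F(\cdot,x)$ gives
$$P(\Delta_2(x)\le\varepsilon,\ \Delta_2(y)\le\varepsilon')\le C\min\{\varepsilon,\ \varepsilon\varepsilon'/v(x,y)\}. \tag{6}$$
For $x\ne y$, the vector $(F(\cdot,x),F(\cdot,y))$ is a nondegenerate Gaussian. Sum over the orderings of the alternatives and integrate out all coordinates except the two gaps. By dominated convergence, the resulting density on $[0,\infty)^2$ is jointly continuous in its arguments and in $(x,y)$. Hence the probability in (6), divided by $4\varepsilon\varepsilon'$, converges to a continuous function $\mathcal J(x,y)\le C/v(x,y)$. The convergence is uniform on $|x-y|\ge\delta$.

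Take two grids of sizes $M$ and $M'$, with functions $G$ and $G'$. Expand $\mathbb E[G(\varepsilon)G'(\varepsilon')]/(4\varepsilon\varepsilon')$ as an average over pairs $(x,y)$. By (1) and (6), the pairs with $|x-y|\le1/m'$ contribute at most $C/(M'\varepsilon')$. The other pairs with $|x-y|<\delta$ contribute at most $C\delta^{d-\beta}$. The remaining pairs form a Riemann sum.

The cross moment therefore tends to $\iint\mathcal J$ whenever $\varepsilon,\varepsilon'\to0$ and $M\varepsilon,M'\varepsilon'\to\infty$. So $G(\varepsilon)/(2\varepsilon)$ is Cauchy in $L^2$, and its limit $L$ does not depend on the sequence. Moreover, $\mathbb EL=\ell_0$ and $\mathbb E[L^2]=\iint\mathcal J$. The formulas for $K=2$ are normal densities evaluated at zero.

The GP has continuous paths on $[0,1]^d$. The support of its law is the uniform closure of its reproducing kernel Hilbert space, which contains all smooth functions. With positive probability, therefore, alternative 1 leads by at least 1 everywhere. On that event $L=0$. Since $\mathbb EL>0$, we get $\operatorname{Var}L>0$.

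Under the independent prior, the variance of $G(\varepsilon)/(2\varepsilon)$ is at most $C/(M\varepsilon)$, so the limit is $\ell_0$.

**Part (b).** For a pair of alternatives, let $Z(c)$ be their reward difference scaled to unit variance. Let $H_x=M^{-1}\sum_c\phi_x(Z(c))$, where $\phi_x$ is the $\mathcal N(0,x^2)$ density. Then $G(x)/x$ is at most $C$ times the sum of $H_x$ over pairs. Since $G$ is monotone, it suffices to consider $x=2^i\varepsilon$ with $i\ge0$.

With $v=v(c,c')$,
$$\mathbb E[\phi_x(Z(c))\phi_y(Z(c'))]=(2\pi)^{-1}(v^2+x^2+y^2+x^2y^2)^{-1/2}.$$
For $x\le1$, the contribution of $(c,c')$ to $M^2\,\mathbb E(H_x-H_{2x})^2$ is thus at most $C\min\{1/x,\ x^2/v^3\}$. For $c\ne c'$ and $a\in(0,1]$, this is at most $Cx^av^{-1-a}$. Choosing $a$ with $\beta(1+a)<d$ gives
$$\mathbb E(H_x-H_{2x})^2\le C\big(x^a+1/(Mx)\big).$$
The same bound holds under the independent prior, where $v=1$ for $c\ne c'$.

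Fix $x_1\in(0,1)$. Sum the increments over the scales below $x_1$, and use $H_x\le1/x_1$ at the scales above it. We obtain $H\le C/x_1+Y$, where
$$\|Y\|_2\le C\big(x_1^{a/2}+(M\varepsilon)^{-1/2}\big).$$
If $H>A\ge2C/x_1$, then $H\le2Y$. Since $x_1$ is arbitrary, (b) follows. ∎

## B PROOFS OF LEMMAS 6.1 AND 6.2

### B.1 Proof of Lemma 6.1

Write $\mathcal L(\theta)$ for the integrand in (3). For $0<\theta\le1$, Pinsker's inequality gives
$$\mathcal L(\theta)+\mathcal L(-\theta)\ge1-\sqrt{\mathbb E_\theta\tau}+\mathbb E_\theta\tau\ge3/4.$$
Hence $\kappa_1>0$.

For $a>0$, let $\varsigma=\inf\{t>0:|X_t|\ge at^{1/4}\}$. The probability that $X_\varsigma$ has the wrong sign is at most
$$w_a(\theta)=P(\exists t>0:W_t\ge at^{1/4}+|\theta|t)=w_1(a^2\theta).$$
A union bound over dyadic time intervals gives
$$w_1(\theta)\le\sum_{t\in2^{\mathbb Z}}e^{-(t^{-1/2}+\theta^2t)/4}\le Ce^{-|\theta|^{2/3}/C}\qquad(|\theta|\ge1).$$
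So $\int w_a\le C/a^2$. In addition, $P_\theta(\varsigma>t)\le e^{-\theta^2t/8}$ for $t\ge(2a/|\theta|)^{4/3}$. Thus $\mathbb E_\theta\varsigma\le(2a/|\theta|)^{4/3}+8/\theta^2$.

Take any test with $\tau\le T$, and let $s=R^{-7/6}\le T$. Modify the test as follows. If $\varsigma\le s$, stop at $\varsigma$ and report the sign of $X_\varsigma$. Otherwise stop at $\max\{\tau,s\}$ and report the original guess. The new test stops by time $T$, and its integrand is at most
$$w_a(\theta)+\mathbb E_\theta\min\{\varsigma,s\}+\min\{\mathcal L(\theta),\ (1+T)P_\theta(\varsigma>s)\}.$$
Integrate separately over $|\theta|\le R$ and $|\theta|>R$, noting that $Rs\to0$ and $s\gg R^{-4/3}$. This gives
$$\kappa^T\le\kappa_R^T+C/a^2+o(1)\qquad(R\to\infty).$$
Hence $\kappa^T<\infty$ and, since $a$ is arbitrary, $\kappa_R^T\to\kappa^T$.

Truncating a test at time $T$ adds at most $\mathbb E_\theta\tau/T$ to its error probability. So $\kappa_R^T\le(1+1/T)\kappa_R$, and
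$$\kappa\le\kappa^T\le(1+1/T)\lim_R\kappa_R\le(1+1/T)\kappa.$$
Letting $T\to\infty$ shows that $\kappa_R\to\kappa$. ∎

### B.2 Proof of Lemma 6.2

We use Anderson's inequality [1]: if $Z$ is a centered Gaussian vector and $\mathcal A$ is symmetric and convex, then $P(Z+sy\in\mathcal A)$ is nonincreasing in $s\ge0$ for every vector $y$.

Under the measure $d\theta\otimes P_\theta$, the conditional law of $\theta$ given $X_1,\dots,X_t$ is $\mathcal N(X_t/t,1/t)$. The recursion for $V_N$ is therefore the backward induction for minimizing
$$\int_{\mathbb R}\big[P_\theta(\text{error})+\mathbb E_\theta(\tau-1)/N\big]\,d\theta$$
over possibly randomized tests of the walk with $1\le\tau\le TN$. The test $\tau_N$ is optimal.

**Part (a).** By backward induction, $V_N$ is nonincreasing in $N$, so $\tau_N$ is nondecreasing. Posterior probabilities form a martingale, so for $x\ge0$,
$$g(t,x)-\mathbb Eg(t+1,X')=\mathbb E\big[\big(1-2\Phi(X'/\sqrt{t+1})\big)^+\big].$$
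This one-step gain is positive, which implies $\tau_N\to\infty$. It is also even in $x$ and nonincreasing in $|x|$. By Anderson's inequality, Gaussian smoothing preserves these two properties. By induction, $g-V_N$ has them too.

The test therefore continues on a symmetric interval at each time. So $\{\tau_N>t\}$ is a symmetric convex set of paths, and Anderson's inequality shows that $t_N$ is nonincreasing. If a path exits through the lower boundary, then so does every path below it. Coupling the walks for different drifts shows that $p_N$ is nonincreasing.

**Part (b).** Fill in the walk with independent Brownian bridges. Any Brownian test with $\tau\le T$ can then be run on $X_{Nt}/\sqrt N$, using $\max\{1,\lceil N\tau\rceil\}$ observations. The optimality of $\tau_N$ gives $2\int_0^\infty f_N\le\kappa^T$.

Conversely, $\tau_N/N$ defines a Brownian test with horizon $T$. Hence $2\int_0^Rf_N\ge\kappa_R^T-2R/N$. Subtracting and applying Lemma 6.1 gives the tail bound.

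**Part (c).** Let $(x,y)$ be a limit point of $(2\int p_N,2\int t_N)$. By (b), $x+y\le\kappa^T$. By (4) and Lemma 6.1, $x+\lambda y\ge\kappa\sqrt\lambda$ for all $\lambda>0$, so $4xy\ge\kappa^2$. It follows that $(x-y)^2\le(\kappa^T)^2-\kappa^2$, and hence $\max\{x,y\}\le\bar\kappa/2$. ∎

## C PROOF OF PROPOSITION 6.3

Put $\varepsilon=M/B$, so that $\varepsilon\to0$ and $M\varepsilon=B\varepsilon^2\to\infty$. Constants may depend on $T$ and $q$. Generate all observations in advance, so that every pairwise test and every level is defined.

Let $e_i$ be the fraction of wrong level-$i$ winners. Let $S_i$ be the number of distinct observations used by levels $0,\dots,i$, and let $I$ be the last level with $S_I\le B$. This level exists for large $M$, because $S_0\le KTM$. Then $PFS_E=\mathbb Ee_I$. Put $x_i=1/(\varepsilon\sqrt{N_i})$, and note that $x_i\asymp q^{-i/2}/\varepsilon$.

**Step 1: one context.** Fix $F$ and a context, and label the alternatives in decreasing order of reward. Let $U_i\le TN_i$ be the last round of level $i$ in which some alternative $j\ge3$ is read, with $U_i=1$ if $K=2$. We claim that
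$$\mathbb E[U_i-1\mid F]\le CN_if_{N_i}(\sqrt{N_i}\Delta_3/2). \tag{7}$$
If $\Delta_2\ge\Delta_3/2$, consider the tests of alternative 1 against all others. If $\Delta_2<\Delta_3/2$, consider the tests of alternatives 1 and 2 against all $j\ge3$. In both cases every test considered has gap at least $\Delta_3/2$. If none of them errs, then one of the alternatives 1 and 2 is never removed, and $U_i$ is at most the longest of these tests. Otherwise we use $U_i\le TN_i$. Lemma 6.2(a) now gives (7).

After round $U_i$, the level continues only while the test of 1 against 2 does. Since $\tau_N$ is monotone in $N$, levels $0,\dots,i$ together use at most
$$K+2(\tau_{N_i}^{1,2}-1)+K\sum_{i'\le i}(U_{i'}-1)$$
observations in this context. Also, the winner can be wrong only if alternative 1 loses a pairwise test.

Write $\langle f\rangle_N=M^{-1}\sum_cf(\sqrt N\Delta_2(c))$ and $\mathcal R_N=M^{-1}\sum_cf_N(\sqrt N\Delta_3(c)/2)$. We have shown that
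$$\begin{aligned}
\mathbb E[e_i\mid F]&\le\langle p_{N_i}\rangle_{N_i}+K\mathcal R_{N_i},\\
\mathbb E[S_i\mid F]/M&\le K+2N_i\langle t_{N_i}\rangle_{N_i}+C\sum_{i'\le i}N_{i'}\mathcal R_{N_{i'}}.
\end{aligned}\tag{8}$$
Given $F$, the contexts are independent, so
$$\operatorname{Var}(e_i\mid F)\le\mathbb E[e_i\mid F]/M,\qquad \operatorname{Var}(S_i\mid F)\le KTN_i\,\mathbb E[S_i\mid F]. \tag{9}$$

**Step 2: one level.** For a nonincreasing $f\ge0$, put $u_y=\sup\{u:f(u)>y\}$. Then
$$\langle f\rangle_N\le\int_0^{f(0)}G(u_y/\sqrt N)\,dy,\qquad\int_0^{f(0)}u_y\,dy=\int_0^\infty f. \tag{10}$$
Apply this in (8), using $\Delta_3\ge\Delta_2$, $f_N\le1+T$ and Lemma 6.2(b). The inequalities $\mathbb EG(x)\le Cx$ and $G(x)\le H(x+\varepsilon)$ give, respectively,
$$\mathbb Ee_i\le Cx_i\varepsilon\quad\text{for all }i, \tag{11}$$
$$\mathbb E[e_i\mid F]\le CHx_i\varepsilon,\qquad\mathbb E[S_i\mid F]\le CHB/x_i\quad\text{if }x_i\ge1. \tag{12}$$

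Now let $x_i$ range over a fixed compact subset of $(0,\infty)$, which involves boundedly many levels. Write $o_1$ for terms that tend to zero in $L^1$. We claim that
$$e_i/\varepsilon\le\bar\kappa Lx_i/2+o_1,\qquad S_i/B\le\bar\kappa L/x_i+o_1. \tag{13}$$

For $N=N_i$, the quantity $\mathbb E|\sqrt NG(u/\sqrt N)-2uL|$ is at most $Cu$. By Lemma 3.2(a), it tends to zero uniformly on compact sets of $u>0$. For $f=p_N$ or $f=t_N$,
$$\int u_y1\{u_y>R\}\,dy\le2\int_{R/2}^\infty f,$$
which is small for large $R$ and $N$ by Lemma 6.2(b). Thus (10) and Lemma 6.2(c) give $\sqrt N\langle f\rangle_N\le\bar\kappa L/2+o_1$.

Next, split $\mathcal R_N$ according to whether $\sqrt N\Delta_3\le2R$. By (2), the first part has mean $O(R^2/N)$. Since $P(\Delta_3\le x)\le Cx$, the argument of (10) bounds the mean of the second part by $CN^{-1/2}\int_{R/2}^\infty f_N$. Hence $\mathbb E\mathcal R_N=o(N^{-1/2})$ as $N\to\infty$, and the geometric sum in (8) has mean $o(\sqrt{N_i})$.

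This proves (13) for the conditional means. By (9), the expected conditional variances are $O(\varepsilon/M)=o(\varepsilon^2)$ and $O(B/\varepsilon^2)=o(B^2)$. So (13) holds.

**Step 3: the last level.** Fix a large $A$, and split according to the value of $x_I$.

*Case $x_I<1/A$.* By (11), the contribution to $\mathbb Ee_I$ is at most $C\varepsilon/A$.

*Case $1/A\le x_I\le A$.* We have $S_{I+1}>B$, and $x_i/x_{i+1}\to\sqrt q$ in this range. So (13) gives $x_I\le\sqrt q\,\bar\kappa L+o_1$. Since $x_I\le A$ and $L$ is integrable, the first bound in (13) shows that the contribution is at most
$$\varepsilon\big(\sqrt q\,\bar\kappa^2\,\mathbb E[L^2]/2+o(1)\big).$$

*Case $x_I>A$.* By (12), there is a constant $C_1$ such that $\mathbb E[S_{i+1}\mid F]\le B/2$ whenever $x_i>C_1H$. The levels with $A<x_i\le C_1H$ contribute at most $C\varepsilon H^2\,1\{C_1H>A\}$, conditionally on $F$. For the other levels, (9), (12) and Chebyshev's inequality give
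$$P(S_{i+1}>B\mid F)\le CH/x_i^3,\qquad\mathbb E[e_i^2\mid F]\le C(Hx_i\varepsilon)^2.$$
By the Cauchy–Schwarz inequality, these levels contribute at most
$$\sum_{x_i>A}C\varepsilon H^{3/2}x_i^{-1/2}\le C\varepsilon H^{3/2}A^{-1/2}.$$

Divide by $\varepsilon$, let $M\to\infty$, and then let $A\to\infty$. By Lemma 3.2(b), only the middle case remains. ∎

## D PROOF OF PROPOSITION 6.6

**Step 1: local perturbations.** By (5), we can choose $r\to0$ with
$$\varepsilon r^{-\nu}\to0,\qquad\varepsilon M'r^{d-\beta}\to0.$$
Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, supported in the unit ball, with $\varphi(0)=1$. For $c\in\mathcal C'$ and a pair $j<k$, define an array $h$ by
$$h(j,x)=-h(k,x)=\tfrac12\varphi((x-c)/r),$$
with all other entries zero.

Let $\Sigma$ be the prior covariance matrix of the reward array on $\mathcal C$. In this appendix, $\langle f,f'\rangle=f^\top\Sigma^{-1}f'$, and $\|\cdot\|$ is the associated norm. This norm is at most the reproducing kernel norm of any extension of the array to $\mathbb R^d$. Hence
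$$\|h\|^2\le C\int r^{2d}|\hat\varphi(r\omega)|^2(1+|\omega|^2)^{\nu+d/2}\,d\omega\le Cr^{-2\nu},$$
and so $\varepsilon\|h\|\to0$. Under the independent prior we take $r<1/(2m)$ instead. Then $\|h\|$ is constant, and condition (ii) below is vacuous.

Write $F=F^\circ+\theta h$, where $\theta=F(j,c)-F(k,c)$. Thus $F^\circ$ has a tie between $j$ and $k$ at $c$. Call $F^\circ$ *good* if

(i) $F^\circ(j,c)>F^\circ(l,c)+R\varepsilon$ for all $l\notin\{j,k\}$;

(ii) at every other $c'\in\mathcal C'$ with $|c'-c|\le2r$, all pairwise differences of $F^\circ$ exceed $2R\varepsilon$ in absolute value;

(iii) $|\langle F^\circ,h\rangle|\le(\|h\|/\varepsilon)^{1/2}$.

Let $\mathcal A_{cjk}$ be the event that $F^\circ$ is good and $|\theta|\le R\varepsilon$. On this event, $j$ and $k$ are the two best alternatives at $c$, and $\Delta_2(c)\le R\varepsilon$. Every other $c'\in\mathcal C'$ within distance $2r$ has $\Delta_2(c')>R\varepsilon$.

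Two such events can therefore occur together only if their centers are more than $2r$ apart. Let $n_c$ be the number of observations that the policy takes at contexts of $\mathcal C$ within distance $r$ of $c$. Then
$$\sum_{c,j,k}1_{\mathcal A_{cjk}}\,n_c\le B. \tag{14}$$

**Step 2: almost all near-ties are good.** Suppose that $j$ and $k$ are the two best alternatives at $c$, and that $|\theta|\le R\varepsilon$. We bound the probability that this happens and one of the three conditions fails.

If (i) fails, then $\Delta_3(c)\le2R\varepsilon$. This has probability $O(\varepsilon^2)$.

If (ii) fails, then some pairwise difference of $F$ at a nearby $c'$ is at most $3R\varepsilon$ in absolute value. Conditioning on $F(\cdot,c)$ and using (1), the joint probability is at most
$$C\varepsilon^2\sum_{c'\in\mathcal C',\ 0<|c'-c|\le2r}|c'-c|^{-\beta}\le C\varepsilon^2M'r^{d-\beta}=o(\varepsilon).$$

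Given $\theta\in[-R\varepsilon,R\varepsilon]$, the variable $\langle F^\circ,h\rangle=\langle F,h\rangle-\theta\|h\|^2$ is Gaussian. Its mean is $o(\|h\|)$ and its standard deviation is at most $\|h\|$. Since $(\|h\|/\varepsilon)^{1/2}\gg\|h\|$, the failure of (iii) also has joint probability $o(\varepsilon)$.

It follows that
$$\sum_{c,j,k}\mathbb E[\Lambda1_{\mathcal A_{cjk}}]=\mathbb E\big[\Lambda\,\#\{c\in\mathcal C':\Delta_2(c)\le R\varepsilon\}\big]-o(M'\varepsilon). \tag{15}$$

**Step 3: reduction to a Brownian test.** Fix $c,j,k$ and a good $F^\circ$. We simulate the policy from $X_t=\theta t+W_t$.

An observation at an entry where $h=0$ does not depend on $\theta$, and is generated by independent randomization. At an entry where $h=h_0\ne0$, read the next increment of $X$ over a time interval of length $2h_0^2\le1/2$. Dividing it by $2h_0$ and adding the entry of $F^\circ$ gives an observation with the correct mean and with variance $1/2$. The total time used is a stopping time $\tau\le n_c/2$.

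Guess $\theta>0$ exactly when the policy selects $j$ at $c$. For $|\theta|\le R\varepsilon$, a wrong guess implies a false selection at $c$.

The conditional density of $\theta$ given $F^\circ$ is proportional to
$$\exp\big(-\theta\langle F^\circ,h\rangle-\theta^2\|h\|^2/2\big).$$
By (iii), it is constant on $[-R\varepsilon,R\varepsilon]$ up to a factor $1+o(1)$, uniformly over good $F^\circ$. On this interval we also have $\Lambda(F)=(1+o(1))\Lambda(F^\circ)$.

Apply (4) with $\eta=R\varepsilon$ and $\lambda=\varepsilon^2\Lambda(F^\circ)^2$. Since $\eta/\sqrt\lambda\ge aR$, we obtain
$$\mathbb E\Big[1_{\mathcal A_{cjk}}\Big(1\{\pi^B(c)\ne\pi^*(c)\}+\tfrac12\varepsilon^2\Lambda^2n_c\Big)\Big]\ge(1-o(1))\,\frac{\kappa_{aR}}{2R}\,\mathbb E[\Lambda1_{\mathcal A_{cjk}}].$$
Summing over $c,j,k$ and using (14) and (15) proves the proposition. ∎

## E PROOF OF PROPOSITION 6.4

**Step 1: two estimates.** Generate all probes in advance, so that $\hat F_\ell$ is defined on every cell and is jointly Gaussian with $F$. Interpolating $e^{i\omega\cdot x}$ on a cell of side $r$ has error at most $C\min\{1,(r|\omega|)^Q\}$. Integrate its square against $\hat\rho$, use $Q>\nu$, and add the noise. This gives
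$$\operatorname{Var}\big(\hat F_\ell(k,c)-F(k,c)\big)\le Cr_\ell^{2\nu}. \tag{16}$$

Next, let $X$ and $Y$ be linear functions of a standard Gaussian vector of bounded dimension, and let $\Xi$ be the norm of that vector. Then
$$\begin{aligned}
P(|X|\le\delta\Xi,\ \Xi\ge A)&\le Ce^{-A^2/4}\frac{\delta}{{\rm sd}(X)},\\
P(|X|\le\delta\Xi,\ |Y|\le\delta'(1+\Xi),\ \Xi\ge A)&\le Ce^{-A^2/4}\frac{\delta}{{\rm sd}(X)}\,\frac{\delta'}{{\rm sd}(Y\mid X)}.
\end{aligned}\tag{17}$$
Indeed, on the shell $y-1\le\Xi<y$ the density is at most $e^{-(y-1)^2/2}$. The volume of the event within the shell is at most a polynomial in $y$ times the displayed fractions. Summing over integers $y>A$ gives (17). Below we also use that any linear function $Z$ of the vector satisfies $|Z|\le{\rm sd}(Z)\,\Xi$.

**Step 2: errors and costs.** Fix $c$. Suppose that run $J$ closes $c$ wrongly at level $\ell$. Let $X$ be the reward difference at $c$ between the best and the selected alternative, and let $\mathcal E$ be the error in its estimate. Then the event
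$$\mathcal O=\{|X|\le|\mathcal E|,\ |\mathcal E|\ge(J-\ell)r_\ell^\nu\}$$
occurs. For each fixed pair of alternatives, (16) and (17) give
$$P(\mathcal O)\le Cr_\ell^\nu e^{-(J-\ell)^2/C}.$$
Summing over levels and pairs, run $J$ errs at $c$ with probability at most $Cr_J^\nu$.

For $l\le J$, let $Z_l$ be the number of level-$l$ cells that contain a context whose lead under $\hat F_l$ is below $(J+1-l)r_l^\nu$. Runs $0,\dots,J+1$ together cost at most $C+C\sum_{l\le J}r_l^{-2\nu}Z_l$. We claim that
$$\mathbb E[1_{\mathcal O}Z_l]\le Cr_\ell^\nu e^{-(J-\ell)^2/C}\,(J+1-l)\,r_l^{\beta-d}. \tag{18}$$

Write $r=r_l$. Take a cell with lower corner $x$, and put $z=|x-c|$. For a fixed large $C_1$, only boundedly many cells have $z\le C_1r$. The bound on $P(\mathcal O)$ covers them.

Suppose that a cell with $z>C_1r$ is counted in $Z_l$. Since interpolation reproduces constants, some pair of alternatives satisfies
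$$|Y|\le(J+1-l)r^\nu+C\max_i|D_i|. \tag{19}$$
Here $Y$ is their reward difference at $x$, and $D_i$ is their observed mean difference at node $x_i$, minus $Y$. We have ${\rm sd}(D_i)\le Cr^\beta$ and ${\rm sd}(Y\mid X)\ge z^\beta/C$.

Apply (17) to a Gaussian vector that generates $X$, $Y$, $\mathcal E$ and the $D_i$, with $\delta'=C(J+1-l)r^\beta$. If $d>\beta$, the sum of $(r/z)^\beta$ over cells is at most $Cr^{\beta-d}$, and (18) follows.

It remains to treat $d=1$ and $\nu>1$. If $X$ and $Y$ come from different unordered pairs, then ${\rm sd}(Y\mid X)\ge1/C$, and the same $\delta'$ suffices.

If they come from the same pair, orient them alike and put $a=\min\{1,\nu-1\}/2$. Since $\int|\omega|^{2+2a}\hat\rho<\infty$, the mean-square derivative of the GP is $a$-Hölder in $L^2$. Therefore
$${\rm sd}\Big(D_i-\frac{x_i-x}{x-c}(Y-X)\Big)\le Crz^a.$$
Insert this in (19), and move the term $C(r/z)|Y|$ to the left, which is possible for large $C_1$. On $\mathcal O$ we may then use
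$$\delta'=C\big[(J+1-l)rz^a+r\,r_\ell^\nu/z\big].$$
The sum of $\delta'/z$ over cells is at most $C(J+1-l)+Cr_\ell^\nu/r$. Since $r_\ell^\nu/r\le2^{J-\ell}$, the last term is absorbed by the factor $e^{-(J-\ell)^2/C}$. This proves (18).

**Step 3: the budget constraint.** If the last completed run is $J<J_0$, then runs $0,\dots,J+1$ cost more than $B$. Bound the indicator of this event by the cost divided by $B$. Summing (18) over $\ell$ and $l$ gives
$$PFS(c)\le Cr_{J_0}^\nu+\frac CB\sum_{J<J_0}r_J^{\nu-\nu/\alpha}\le Cr_{J_0}^\nu.$$
Finally, $B\le M^\gamma$ implies $B^{\alpha/\nu}\le M^{1/(\nu+d-\beta)}\le m$. Hence $r_{J_0}^\nu\le CB^{-\alpha}$. ∎

## F PROOF OF PROPOSITION 5.1

Call a context a *trap* if $\Delta_2(c)\le\sigma/\sqrt B$ and, for every alternative and every $t\le B$, the sum of its first $t$ noise terms is at most $A\sigma\sqrt t$ in absolute value.

In a trap, compare the current leader $b$ with an alternative $k\ne b$ among the two best. Their sample means differ by at most $(A+1)(\sigma/\sqrt{n_b}+\sigma/\sqrt{n_k})$. Hence $\zeta(c)\le2(A+1)^2$ at all times.

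By Kolmogorov's inequality, the noise condition holds on a block $2^i\le t<2^{i+1}$ with probability at least $1-2/A^2$. The Gaussian correlation inequality [21] states that symmetric convex events are positively correlated under a centered Gaussian law. So the whole noise condition has probability at least
$$(1-2/A^2)^{K(1+\log_2B)}\ge M^{-\delta/4}/C$$
for a large fixed $A$.

Choose $a>0$ so that the event $\mathcal D=\{L>a,\ \sup_{k,\,x\in[0,1]^d}|F(k,x)|\le1/a\}$ has positive probability. By Lemma 3.2(a), on $\mathcal D$ and outside an event of probability $o(1)$, at least $M^{\delta/2}/C$ contexts have $\Delta_2(c)\le\sigma/\sqrt B$. Their noises are independent, so $P(\mathcal D\text{ and no trap})\to0$.

On $\mathcal D$, each context has conditional probability at least some $p_0>0$ of ending the initialization with a wrong leader and with $\zeta(c)>2(A+1)^2$. If a trap exists, such a context is never sampled again. Thus $PFS_E\ge p_0P(\mathcal D)-o(1)$. ∎
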